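\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\top}}
\newcommand{\ve}{\varepsilon}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PR}{\operatorname{PR}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.}}

\title{Approximate Optimal Clearing without a Central Authority:\\
Tight, Size-Independent Bounds on Local Communication}
\author{Claude}
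\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The losses caused by defaults in an Eisenberg--Noe network can be reduced if the pro-rata rule is
replaced by a system-optimal choice of payments. That choice is usually entrusted to an authority
that knows every liability. Calafiore, Fracastoro and Proskurnikov asked whether exchanges between
neighboring banks can take its place. We determine, up to absolute constants, how many synchronous
rounds of such exchanges are needed when each bank may overdraw its funds by at most a fraction
$\ve\le 1/60$ of its debts. To keep the total unpaid amount within a factor $1+\delta$ of the
centralized optimum without overdrafts, for any $\delta\ge0$,
\[
\Theta\Big(\frac1\ve\log\Big(2+\frac1{\ve+\delta}\Big)\Big)
\]
rounds are sufficient on all networks and necessary in the worst case. The bound does not depend on
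the number of banks, the topology or the amounts owed. It is attained by an explicit protocol in
which each bank announces one real number per round to its counterparties. The lower bound allows
unlimited messages and randomization. Pro-rata clearing with the same tolerance takes exactly
$\lceil1/\ve\rceil-2$ rounds in the worst case, so coming within a fixed percentage of the optimum
costs only a constant factor more. If every bank has outside assets of at least a fraction
$\kappa\ge\ve$ of its debts, the protocol settles a fraction $1-\ve/\kappa$ of the optimal payment
volume with no overdraft at all. The results extend to separable convex losses with slopes in a
fixed interval $[1,W]$, and they provably fail for the quadratic loss.
\end{abstract}

\section{Introduction}

Banks pay their debts partly out of what other banks pay to them. A shortfall at one institution can
therefore travel along chains of obligations and reach parties that never dealt with it; see
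\cite{GY} for a survey. How far it travels depends on how insolvent banks divide their assets among
their creditors.

In the model of Eisenberg and Noe \cite{EN}, payments obey limited liability, the priority of debt
over equity, and the pro-rata rule. Later work added default costs \cite{RV}, general division rules
\cite{CH,BHH} and strategic payments \cite{BHS}. Calafiore, Fracastoro and Proskurnikov \cite{CFP}
proposed to keep the first two rules and to replace the third by the minimization of a system-level
loss, chiefly the total unpaid amount. Their experiments show large gains over pro-rata clearing.

These gains seem to come at a high informational price. A bank can apply the pro-rata rule by
looking at its own books. The optimal payments, instead, solve a linear program whose data are the
books of all banks, and the best creditor to pay may depend on events far away in the network.
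For this reason \cite{CFP} ends with a question: can optimal clearing be carried out through
exchanges between neighboring nodes, with nobody knowing the whole liability matrix?

Eventual convergence would be a weak answer. The problem is a minimum-cost flow, for which
convergent distributed methods are classical \cite{BE}, and with enough time the banks could simply
relay all their data to one another. What matters is whether optimal clearing is \emph{local}, that
is, whether a bank can decide its payments after a number of exchanges that does not grow with the
system. Some tolerance is needed for this, since not even pro-rata clearing can be done exactly in a
bounded number of rounds. We let each bank pay up to a fraction $\ve$ of its debts in excess of its
funds, and we compare the outcome with the centralized optimum that has no such allowance.

The paper makes two contributions. The first is a protocol that matches this optimum on every
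network in $O(\ve^{-1}\log\ve^{-1})$ rounds, for small $\ve$. It comes within any fixed factor
$1+\delta$ of the optimum in $O(\ve^{-1})$ rounds. Each bank announces a single number per round and
needs no global information. The tolerance is met at every bank. The loss guarantee is
multiplicative, so it is meaningful also for a small shock in a very large system.

The second contribution is a matching lower bound, which shows that no protocol is faster by more
than a constant factor. We also find the exact number of rounds for pro-rata clearing, namely
$\lceil1/\ve\rceil-2$. In the worst case, then, near-optimal clearing needs as many rounds as
pro-rata clearing up to a constant, and matching the optimum costs exactly one logarithmic factor
more. The protocol adapts a regularizer due to Sherman \cite{Sherman,JST}.
Section~\ref{sec:discussion} explains what is borrowed and compares the results with earlier work.

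Notation is fixed in Section~\ref{sec:notation}, and Section~\ref{sec:model} describes networks and
protocols. Section~\ref{sec:prorata} treats the pro-rata rule. Section~\ref{sec:optimal} contains
the main results and their consequences for clearing without overdrafts.
Section~\ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

\section{Preliminaries and notation}\label{sec:notation}

Inequalities, minima and positive parts $a^+\doteq\max(a,0)$ of vectors and matrices are taken entry
by entry. The vector of ones is $\one$, and $\ip{\cdot}{\cdot}$ is the standard inner product. For a
sequence $a^0,a^1,\dots$ we write $\Delta a^t\doteq a^t-a^{t-1}$.

In a directed graph $(\calV,\calE)$, the notation $e\sim i$ means that node $i$ is the head or the
tail of arc $e$. The \emph{distance} between two nodes is the length of a shortest path joining them
when the directions of the arcs are ignored.

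\section{Financial networks and clearing protocols}\label{sec:model}

We follow the notation of \cite{CFP}. A \emph{financial network} $(\bar P,c)$ on a finite set of
banks $\calV$ consists of a liability matrix $\bar P=(\bar p_{ij})\ge0$ with zero diagonal and a
vector $c\ge0$ of outside assets, taken after the shock. Bank $i$ owes $\bar p_{ij}$ to bank $j$.
The arcs $e=(i,j)\in\calE$ are the pairs with $\bar p_e\doteq\bar p_{ij}>0$, and two banks joined by
an arc are \emph{counterparties}. Outside creditors are nodes without debts. The total debt and the
gross position of bank $i$ are
\[
\bar p_i\doteq\sum_j\bar p_{ij},\qquad d_i\doteq\sum_{e\sim i}\bar p_e .
\]
Isolated banks play no role, so we assume $d_i>0$.

A \emph{payment matrix} is a matrix $P$ with $0\le P\le\bar P$, and $p\doteq P\one$ is the vector of
total payments. The \emph{overdraft} of a bank is what it pays minus what it has:
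\[
v(P)\doteq P\one-P\tran\one-c .
\]

\begin{definition}\label{def:clearing}
Let $\ve\ge0$. A payment matrix $P$ is an \emph{$\ve$-clearing matrix} if, for every bank $i$,
\begin{enumerate}
\item[(i)] $v_i(P)\le\ve\bar p_i$ (limited liability, up to the tolerance $\ve$);
\item[(ii)] $p_i=\bar p_i$ or $v_i(P)\ge0$ (absolute priority of debt).
\end{enumerate}
\end{definition}

\begin{remark}
The $0$-clearing matrices are the clearing matrices of \cite{CFP}. An $\ve$-clearing matrix is an
exact clearing matrix for the outside assets $c+z$, where $z=v(P)^+\le\ve\bar p$. Thus $\ve$ can be
read as a numerical tolerance or as the size of a guarantee. A similar tolerance on recovery rates
is used for approximate clearing in \cite{SSB}.
\end{remark}

It is convenient to describe payments by the unpaid fractions $x\in[0,1]^{\calE}$. We write $P(x)$
for the matrix with entries $p_e=\bar p_e(1-x_e)$.

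\begin{definition}
Let $W\ge1$. A \emph{loss of spread $W$} is a function
\[
F(P(x))=\sum_{e\in\calE}\bar p_e f_e(x_e),
\]
where each $f_e$ is convex on $[0,1]$, $f_e(0)=0$, and
$b-a\le f_e(b)-f_e(a)\le W(b-a)$ for $0\le a\le b\le1$.
\end{definition}

The only loss of spread $1$ is the total unpaid amount $F_1(P)=\sum_e(\bar p_e-p_e)$, which is the
main criterion of \cite{CFP}. Larger spreads allow, for instance, a higher weight on debts to
depositors. The \emph{centralized optimum} is
\begin{equation}\label{eq:opt}
F^*=F^*(c)\doteq\min_{P\in\calD(c)}F(P),\qquad
\calD(c)\doteq\{P:\ 0\le P\le\bar P,\ v(P)\le0\}.
\end{equation}
Every minimizer is a clearing matrix \cite[Section~5]{CFP}, so $F^*$ is the least loss of a clearing
matrix.

Communication follows the standard local model \cite{Linial}. Initially, bank $i$ knows $c_i$, the
data $\bar p_e,f_e$ of the arcs $e\sim i$, and the common parameters $\ve,\delta,W$. In one
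\emph{round}, every bank sends a message to each counterparty. After $R$ rounds, every bank outputs
its own payments. Its output therefore depends only on the initial data of the banks within distance
$R$, and on the random choices made.

In the lower bounds we grant the protocol more. Messages and computations are unlimited, private and
shared randomness are available, and banks carry distinct, arbitrarily assigned identifiers by which
their counterparties know them. Our protocols use none of this.

\begin{definition}
$R(\ve,\delta,W)$ is the least $R$ for which some $R$-round protocol has the following property. On
every financial network and for every loss $F$ of spread $W$, it always outputs an $\ve$-clearing
matrix $P$, and $\Ex F(P)\le(1+\delta)F^*$.
\end{definition}

It is not evident from the definition that this number is finite.

\section{The pro-rata rule as a benchmark}\label{sec:prorata}

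Under the pro-rata rule $P=\diag(r)\bar P$, where $r\in[0,1]^{\calV}$ is the vector of recovery
rates. Define
\[
\Gamma_i(r)\doteq\min\Big(1,\ \frac{c_i+\sum_k\bar p_{ki}r_k}{\bar p_i}\Big),
\]
with $\Gamma_i\equiv1$ if $\bar p_i=0$. The exact pro-rata clearings are given by the fixed points
of the nondecreasing map $\Gamma$, and at least one fixed point exists \cite{EN}. We apply to
$\Gamma$ the anchored iteration of Halpern \cite{Halpern}:
\begin{equation}\label{eq:halpern}
r^0=\one,\qquad r^{t+1}=\frac{\one+(t+1)\Gamma(r^t)}{t+2}.
\end{equation}
Let $\PR_\ve(\bar P,c)\doteq\diag(r^K)\bar P$, where $K=\lceil1/\ve\rceil-1$. The first step of
\eqref{eq:halpern} needs no communication. Each later step needs one round, in which every bank
announces its current rate.

\begin{proposition}\label{prop:prorata}
Let $0<\ve\le1/2$.
\begin{enumerate}
\item[(a)] The matrix $\PR_\ve(\bar P,c)$ is computed in $\lceil1/\ve\rceil-2$ rounds. It is an
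$\ve$-clearing matrix, and it dominates $\diag(r^\circ)\bar P$ for every fixed point $r^\circ$ of
$\Gamma$.
\item[(b)] No protocol with fewer rounds outputs an $\ve$-clearing matrix on every network, whether
it pays pro rata or not.
\end{enumerate}
\end{proposition}

A proof is given in Section~\ref{sec:appendix}. Rates of order $1/t$ are known for Halpern's
iteration in a norm in which the map is nonexpansive; see, e.g., \cite{Lieder}. Part (a) is a
bank-by-bank estimate, and it rests on the concavity of $\Gamma$ instead. Part (b) shows that no
bounded number of rounds suffices for $\ve=0$.

\section{Optimal clearing by local exchanges}\label{sec:optimal}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
For all $0<\ve\le1/60$, $\delta\ge0$ and $W\ge1$,
\[
R(\ve,\delta,W)=\Theta\Big(\frac1\ve\log\Big(2+\frac{W}{\ve+\delta}\Big)\Big),
\]
where the implied constants are absolute.
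\end{theorem}

The upper bound is Theorem~\ref{thm:upper} below. The lower bound is the larger of the bounds in
Proposition~\ref{prop:prorata}(b) and Theorem~\ref{thm:lower}.

\subsection{A three-stage protocol}

In the first stage each bank repeatedly announces a \emph{price} $q_i\ge1$, which grows
exponentially with its accumulated overdraft. On each contract, the two parties raise the proposed
unpaid fraction when the debtor's price has been running above the creditor's. The average of these
proposals has a small loss, but it may leave some banks overdrawn. The second stage scales down
their payments, and the third pays out any cash that is left. No money moves until the end.

\begin{algo}\label{alg}
Set
\begin{equation}\label{eq:param}
\tau=\frac\ve5,\qquad
\Lambda=\ln\Big(1+\frac W{\ve+\delta}\Big),\qquad
N=\Big\lceil\frac{20\Lambda+43}{\tau}\Big\rceil,\qquad
\theta=\frac2{(\delta+\tau)N}.
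\end{equation}

\noindent\textbf{Stage 1 (negotiation).} In this stage only, $v$ is evaluated with $\min(c,\bar p)$
in place of $c$. Let $x^0=0$, $v^0=v(\bar P)$ and $S^0=0$. For $t=1,\dots,N$:
\begin{enumerate}
\item[1)] each bank $i$ announces to its counterparties the price
\[
q_i^t=\exp\Big(\frac{(S_i^{t-1}+v_i^{t-1})^+}{20\,d_i}\Big);
\]
\item[2)] both ends of each arc $e=(i,j)$ compute the maximizer $x_e^t$, over $x\in[0,1]$, of
\begin{equation}\label{eq:h}
h_e^t(x)\doteq x\sum_{s=1}^t(q_i^s-q_j^s)-t\theta f_e(x)-\tfrac12(q_i^t+q_j^t)\,x^2;
\end{equation}
\item[3)] each bank $i$ computes
\[
v_i^t=v_i(P(x^t)),\qquad
m_i^t=\tfrac12\sum_{e\sim i}\bar p_e(x_e^t)^2,\qquad
S_i^t=\sum_{s=1}^tv_i^s-m_i^t .
\]
\end{enumerate}
Let $\tilde P=\frac1N\sum_{t=1}^NP(x^t)$ and $\hat P=(1-\tau)\tilde P+\tau\bar P$.

\smallskip
\noindent\textbf{Stage 2 (repair).} Compute $P'=\PR_\tau(\hat P,\ c+3\tau\bar p)$. In one more
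round, announce the final rates.

\smallskip
\noindent\textbf{Stage 3 (completion).} Compute $P''=\PR_\tau\big(\bar P-P',\ (-v(P'))^+\big)$.
Output $P=P'+P''$.
\end{algo}

For the loss $F_1$, step 2 is explicit: $x_e^t$ is the point of $[0,1]$ nearest to
$\sum_{s\le t}(q_i^s-q_j^s-\theta)/(q_i^t+q_j^t)$.

The analysis rests on two lemmas. The first says that the negotiated matrix is near-optimal even
when each unit of excess overdraft is charged at the rate $W/\tau$.

\begin{lemma}\label{lem:negotiation}
The output of Stage 1 satisfies
\[
F(\hat P)+\frac W\tau\sum_i\big(v_i(\hat P)-2\tau\bar p_i\big)^+\le(1+\delta)F^* .
\]
\end{lemma}

The second says that this charge covers the whole cascade set off by the repair.

\begin{lemma}\label{lem:repair}
For any payment matrix $\hat P$, the output of Stage 2 satisfies $v(P')\le4\tau\bar p$ and
\[
F(P')\le F(\hat P)+\frac W\tau\sum_i\big(v_i(\hat P)-2\tau\bar p_i\big)^+ .
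\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $0<\ve<1$, $\delta\ge0$ and $W\ge1$. On every financial network and for every loss of spread
$W$, Algorithm~\ref{alg} outputs an $\ve$-clearing matrix $P$ with $F(P)\le(1+\delta)F^*$. It takes
at most
\[
\frac1\ve\Big(100\ln\Big(1+\frac W{\ve+\delta}\Big)+225\Big)
\]
rounds, in each of which every bank sends one real number, the same to all its counterparties.
\end{theorem}

The three statements are proved in Section~\ref{sec:appendix}. We have not tried to optimize the
constants.

\begin{remark}
The two-stage rule of \cite{CFP} selects one optimal matrix so that the payments cannot be disputed.
Algorithm~\ref{alg} need not return a matrix close to that one. Its output is also unambiguous,
since the protocol is deterministic and ignores the names of the banks.
\end{remark}

\subsection{A matching lower bound}

The logarithmic factor in Theorem~\ref{thm:upper} cannot be removed, even on very simple networks.

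\begin{theorem}\label{thm:lower}
For $0<\ve\le1/60$, $\delta\ge0$ and $W\ge1$,
\[
R(\ve,\delta,W)\ge\frac1{30\,\ve}\Big(\log_2\frac W{\ve+\delta}-9\Big).
\]
The bound already holds for linear losses on networks with at most four counterparties per bank,
liabilities in $\{0,1,2\}$ and outside assets in $\{0,1\}$.
\end{theorem}

The network in the proof (see Section~\ref{sec:appendix}) is built on a binary tree. Each edge of
the tree holds one unit of cash, which can be paid towards either end at the same cost. The
cash should move towards the root, but banks in the middle of the tree cannot tell where the root
is.

The same construction separates the two criteria considered in \cite{CFP}, namely $F_1$ and the
quadratic loss $F_2(P)=\sum_e(\bar p_e-p_e)^2$.

\begin{proposition}\label{prop:quadratic}
Let $0<\ve\le1/60$, and consider any protocol that always outputs an $\ve$-clearing matrix after a
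fixed number of rounds. For every $C>0$ there is a network on which
$\Ex F_2(P)>C\min_{\calD(c)}F_2$.
\end{proposition}

\subsection{Clearing without overdrafts}

If every bank retains some outside assets after the shock, it can finance the tolerance itself by
setting a small reserve aside.

\begin{corollary}\label{cor:reserve}
Suppose that $c\ge\kappa\bar p$, and let $0<\ve<1$ with $\ve\le\kappa$. Run Algorithm~\ref{alg} with
$\delta=0$ and with outside assets $c-\ve\bar p$. The output $P$ has the following properties.
\begin{enumerate}
\item[(a)] It obeys limited liability exactly, that is, $P\in\calD(c)$. A bank that does not pay in
full retains at most $\ve\bar p_i$.
\item[(b)] $F(P)\le F^*(c-\ve\bar p)$. If $F=F_1$ and $P^*$ solves \eqref{eq:opt} for the true
assets $c$, then
\[
\one\tran P\one\ge(1-\ve/\kappa)\,\one\tran P^*\one .
\]
\item[(c)] If the remaining debts are then settled by an exact pro-rata clearing, the result is an
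exact clearing matrix for $c$, with loss at most $F(P)$.
\end{enumerate}
\end{corollary}

The settlement in (c) is the customary one, and it is not counted among the rounds. Locality also
means that a supervisor can estimate the optimal loss from a sample of neighborhoods.

\begin{corollary}\label{cor:sample}
Suppose that $c\ge\kappa\bar p$ with $0<\kappa\le1$, and let $0<\xi<1$. Draw $k$ banks
independently, with probabilities proportional to their debts. From the data of the banks within
distance $O\big(\frac1{\kappa\xi}\log\frac2{\kappa\xi}\big)$ of the sample, one can estimate
$F_1^*/\one\tran\bar p$ to within $\xi$, with probability at least $1-2\exp(-k\xi^2/2)$.
\end{corollary}

\subsection{Discussion: comparison with earlier results}\label{sec:discussion}

\subsubsection{Decentralized clearing}
The processes of Cs\'oka and Herings \cite{CH} converge to the least clearing matrix for given
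bankruptcy rules. In \cite{BHS} and \cite{ABF}, priorities result from the self-interested choices
of the banks. A distributed dual method for allocating a bailout under the pro-rata rule appears in
\cite{LLPP}. These works do not bound the number of rounds needed for \eqref{eq:opt}.

\subsubsection{Distributed flow algorithms}
Local flow methods with a slack in the capacities go back to Awerbuch and Leighton \cite{AL}, and
exact minimum-cost flows can be computed distributedly \cite{deVos}. In both cases the round bounds
grow with the size of the network.

Closer to our tolerance are algorithms that route a demand up to a residual of $\ve$ times the
degree at each of the $n$ nodes. The method of Li and Saranurak \cite{LS} takes
$O(\ve^{-2}\log n)$ iterations. Sherman's area-convexity method \cite{Sherman}, as refined by
Jambulapati and Tian \cite{JT}, takes $O(\ve^{-1}\log n)$ iterations and normalizes its dual
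variables over the whole graph. A number of rounds independent of $n$ was obtained by E.~Cs\'oka
\cite{ECsoka} for maximum flow, with bounded degrees, bounded capacities and an additive error
$\ve n$.

Theorem~\ref{thm:upper} is independent of $n$, allows arbitrary degrees and capacities, and gives a
multiplicative guarantee on the cost. We know of no earlier result with these properties, nor of a
lower bound that matches it. For packing and covering programs with exact constraints, a constant
ratio cannot be achieved in a constant number of rounds \cite{KMW}.

\subsubsection{Techniques}
The price-weighted quadratic term in \eqref{eq:h}, paired with exponential prices, is the
regularizer of \cite{Sherman} in the form given in \cite{JST}. The updates combine dual averaging
\cite{Nesterov} with a one-step prediction \cite{RS}. Two changes remove the dependence on $n$.
First, our prices are bounded below by $1$ and are never normalized, which makes the error
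proportional to $F^*$. Second, Stage 1 controls only an exponential moment of the overdrafts, and
not their maximum. The banks it misses are handled by Lemma~\ref{lem:repair}.

Symmetry arguments on trees are standard in lower bounds for coloring and orientation
\cite{Linial,BarElk}. The additional difficulty here is that a protocol could use the tolerance to
make up for its mistakes. Our network prevents this by moving cash through long structures in which
extra cash saves almost nothing.

\subsection{An example}

One may wonder whether the tolerance alone accounts for the small loss in Theorem~\ref{thm:upper}.
It does not.

\begin{example}
Let $\ve\le1/4$ and $\ell=\lfloor1/(4\ve)\rfloor$. Banks $0,1,\dots,\ell$ form a chain of unit
liabilities $0\to1\to\dots\to\ell$, and bank $0$ owes one more unit to an outside creditor. The only
outside asset is $c_0=1$. Paying this unit along the chain gives $F_1^*=1$, so Algorithm~\ref{alg}
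with $\delta=0$ loses at most $1$. In any pro-rata $\ve$-clearing matrix, the $k$th payment of the
chain is at most $1/2+k\ve\le3/4$. The loss is then at least $\ell/4$, which is of order $1/\ve$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Up to a tolerance proportional to each bank's debts, the loss of the optimal clearing can be reached
without collecting the liability matrix anywhere. The number of rounds depends only on the accuracy
and on the spread of the loss, and Theorem~\ref{thm:main} determines it up to constants. For the
total unpaid amount, it exceeds that of pro-rata clearing by at most a logarithmic factor.

Some issues are left open. We assumed synchronous rounds, exact arithmetic and banks that follow the
protocol. The announced numbers carry information about the balance sheets, and we give no formal
privacy guarantee. Finally, the other obstacle raised in \cite{CFP}, that the participants must
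agree in advance to a system-level criterion, is not addressed here.

\section{Appendix}\label{sec:appendix}

\subsection{Technical preliminaries}

Two identities follow directly from the definition of $v$. For $x\in[0,1]^{\calE}$,
$y\in\mathbb{R}^{\calV}$ and $J\subseteq\calV$,
\begin{align}
\sum_{e=(i,j)}\bar p_ex_e(y_i-y_j)&=\ip{y}{v(\bar P)-v(P(x))},\label{eq:parts}\\
\sum_{i\in J}v_i(P)&=\sum_{i\in J,\,j\notin J}p_{ij}-\sum_{i\in J,\,j\notin J}p_{ji}
-\sum_{i\in J}c_i.\label{eq:cut}
\end{align}

\begin{lemma}\label{lem:psi}
Let $\psi(s)\doteq\exp(s)-1-s$. For $s\ge0$:
\begin{enumerate}
\item[(a)] $(\exp(s)-1)^2\le2\exp(s)\psi(s)$;
\item[(b)] $\exp(s)\le2\psi(s)+2$;
\item[(c)] $\psi(\xi s)\ge\xi\exp(s)/2$ whenever $\xi\ge1$ and $s\ge2$.
\end{enumerate}
\end{lemma}

\proofof{Lemma~\ref{lem:psi}}
Statement (a) reads $\cosh s-1\le\psi(s)$, which is clear from the power series. Statement (b) reads
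$2s\le\exp(s)$. For (c), convexity and $\psi(0)=0$ give $\psi(\xi s)\ge\xi\psi(s)$, and
$\exp(s)\ge2+2s$ for $s\ge2$. \qed

\begin{lemma}\label{lem:bregman}
Let $\Psi'$ be nondecreasing and $\lambda$-Lipschitz on the interval with endpoints $a$ and $b$.
Then
\[
\Psi(b)-\Psi(a)\le\Psi'(b)(b-a)-\frac{(\Psi'(b)-\Psi'(a))^2}{2\lambda}.
\]
\end{lemma}

\proofof{Lemma~\ref{lem:bregman}}
Let $D=|\Psi'(b)-\Psi'(a)|$. The quantity $\Psi'(b)(b-a)-\Psi(b)+\Psi(a)$ is the integral of
$|\Psi'(b)-\Psi'(z)|$ over the interval. The integrand is at least $(D-\lambda|z-a|)^+$, and the
interval has length at least $D/\lambda$. Hence the integral is at least $D^2/(2\lambda)$. \qed

\begin{lemma}\label{lem:completion}
Let $P'$ be a payment matrix and $\tau\ge0$. Let $P''$ be a $\tau$-clearing matrix of the residual
network $\big(\bar P-P',(-v(P'))^+\big)$. Then $P=P'+P''$ is a payment matrix that satisfies
condition (ii) of Definition~\ref{def:clearing}, and $v(P)\le v(P')^++\tau\bar p$.
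\end{lemma}

\proofof{Lemma~\ref{lem:completion}}
Clearly $0\le P\le\bar P$. Let $v''=P''\one-(P'')\tran\one-(-v(P'))^+$ be the overdraft in the
residual network. Then $v(P)=v(P')^++v''$ and $v''\le\tau\bar p$. A bank with $p_i<\bar p_i$ does
not pay its residual debt in full. For such a bank $v_i''\ge0$, and so $v_i(P)\ge0$. \qed

\subsection{Proofs of the main results}

\proofof{Proposition~\ref{prop:prorata}}
(a) Iteration \eqref{eq:halpern} can be written as
$\one-r^{t+1}=\frac{t+1}{t+2}(\one-\Gamma(r^t))$. The factor increases with $t$, the map $\Gamma$ is
nondecreasing, and $r^1\le r^0$. By induction the sequence $r^t$ is nonincreasing. Since
$\Gamma\le\one$, we obtain
\begin{equation}\label{eq:super}
\Gamma(r^t)\le r^{t+1}\le r^t.
\end{equation}
If $r^\circ$ is a fixed point and $r^t\ge r^\circ$, then $r^{t+1}\ge\Gamma(r^t)\ge r^\circ$. This
proves the domination claim.

Next let $s^t=(t+1)r^t$. If $\bar p_i=0$, then $s_i^t=t+1$. Otherwise
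\[
s_i^{t+1}=1+\min\Big(t+1,\ \frac{(t+1)c_i+\sum_k\bar p_{ki}s_k^t}{\bar p_i}\Big).
\]
Since $c\ge0$, the right-hand side is nondecreasing in $t$ and in $s^t$. Also $s^1\ge\one=s^0$. By
induction $s^t\le s^{t+1}=\one+(t+1)\Gamma(r^t)$, that is,
\begin{equation}\label{eq:sub}
r^t\le\Gamma(r^t)+\frac{\one}{t+1}.
\end{equation}
Take $t=K$, so that $1/(K+1)\le\ve$, and multiply the $i$th inequalities by $\bar p_i$. Then
\eqref{eq:sub} gives condition (i) of Definition~\ref{def:clearing} and \eqref{eq:super} gives
condition (ii). The number of rounds is $K-1$.

(b) Given an $R$-round protocol, consider the chain of unit liabilities $1\to2\to\dots\to R+3$, with
$c_k=0$ for $k>1$. If $c_1=1$, condition (ii) forces every bank to pay in full. If $c_1=0$,
condition (i) gives $p_k\le k\ve$. Bank $R+2$ is at distance $R+1$ from bank $1$, so its output has
the same distribution in both cases. Therefore $(R+2)\ve\ge1$. \qed

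\proofof{Lemma~\ref{lem:negotiation}}
Replacing $c$ by $\min(c,\bar p)$ leaves $\calD(c)$ unchanged and can only increase $v$. We may
therefore assume that $c\le\bar p$. Then $|v_i(P)|\le d_i$ for every payment matrix $P$.

Set $q^0=\one$, $m^0=0$ and $y^t=q^t-\one\ge0$. With this convention, \eqref{eq:h} gives
$h_e^0(x)=-x^2$, whose maximizer is $x_e^0=0$. For $t\ge1$ define
\[
\nu_i^t\doteq\frac1{d_i}\sum_{e\sim i}\bar p_e|\Delta x_e^t|\in[0,1],\qquad
\sigma_i^t\doteq d_i\,q_i^{t-1}(\nu_i^t)^2,
\]
and let $\nu^0=\sigma^0=0$. Since all unpaid fractions lie in $[0,1]$,
\begin{equation}\label{eq:increments}
|\Delta v_i^t|\le d_i\nu_i^t,\qquad|\Delta m_i^t|\le d_i\nu_i^t,\qquad0\le m_i^t\le d_i/2 .
\end{equation}

\textbf{Step 1: the arcs.}
Let $\Phi^t\doteq\sum_e\bar p_eh_e^t(x_e^t)$, so that $\Phi^0=0$. For $e=(i,j)$,
\[
h_e^t(x)=h_e^{t-1}(x)+x(y_i^t-y_j^t)-\theta f_e(x)-\tfrac12(\Delta q_i^t+\Delta q_j^t)x^2 .
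\]
The function $h_e^{t-1}$ is strongly concave with modulus $q_i^{t-1}+q_j^{t-1}$, and it is maximized
on $[0,1]$ at $x_e^{t-1}$. Hence
\[
h_e^{t-1}(x_e^t)\le h_e^{t-1}(x_e^{t-1})-\tfrac12(q_i^{t-1}+q_j^{t-1})(\Delta x_e^t)^2 .
\]
Combine the two relations at $x=x_e^t$, multiply by $\bar p_e$ and sum over the arcs. By
\eqref{eq:parts} and the Cauchy--Schwarz bound
$\sum_{e\sim i}\bar p_e(\Delta x_e^t)^2\ge d_i(\nu_i^t)^2$, we get
\begin{equation}\label{eq:primal}
\Delta\Phi^t\le\ip{y^t}{v^0-v^t}-\theta F(P(x^t))-\ip{\Delta q^t}{m^t}-\tfrac12\sum_i\sigma_i^t .
\end{equation}

\textbf{Step 2: the banks.}
In Steps 2 and 3 we fix a bank and drop its index. Let $Z^0=0$ and $Z^t=S^{t-1}+v^{t-1}$ for
$t\ge1$. The function
\[
\Psi(Z)\doteq20d\,\psi\Big(\frac{Z^+}{20d}\Big)
\]
is convex and continuously differentiable, and $\Psi'(Z^t)=y^t$. Let $g^t\doteq S^t-Z^t$. Then
$g^0=0$, and for $t\ge1$
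\begin{equation}\label{eq:g}
g^t=\Delta v^t-\Delta m^t,\qquad|g^t|\le2d\nu^t,\qquad
\Delta Z^t=v^{t-1}+g^{t-1}=v^t-\Delta m^t-\Delta g^t .
\end{equation}
In particular $|\Delta Z^t|\le3d$, and therefore
\begin{equation}\label{eq:stable}
\exp(-3/20)\le q^t/q^{t-1}\le\exp(3/20).
\end{equation}

Let $M^t=\max(q^{t-1},q^t)$. Between $Z^{t-1}$ and $Z^t$, the derivative $\Psi'$ is Lipschitz with
constant $M^t/(20d)$. Lemma~\ref{lem:bregman} and \eqref{eq:g} give
\[
\Psi(Z^t)-\Psi(Z^{t-1})\le y^t(v^t-\Delta m^t-\Delta g^t)-\frac{10d}{M^t}(\Delta q^t)^2 .
\]
Define $U^t\doteq\Psi(Z^t)+y^t(g^t+m^t)$, so that $U^0=0$. The increment of the second term is
$y^t(\Delta g^t+\Delta m^t)+\Delta q^t(g^{t-1}+m^{t-1})$. Thus
\[
\Delta U^t\le y^tv^t+\Delta q^t\,m^t
+\Big[\Delta q^t(g^{t-1}-\Delta m^t)-\frac{10d}{M^t}(\Delta q^t)^2\Big].
\]
Maximizing over $\Delta q^t$ and using \eqref{eq:increments} and \eqref{eq:g}, we bound the bracket
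by
\[
\frac{M^t}{40d}(g^{t-1}-\Delta m^t)^2
\le\frac{M^td}{40}(2\nu^{t-1}+\nu^t)^2
\le\frac{3M^td}{40}\big(2(\nu^{t-1})^2+(\nu^t)^2\big)
\le\frac{2\sigma^{t-1}+\sigma^t}{6}.
\]
The last inequality holds because $\nu^0=0$ and, by \eqref{eq:stable}, $M^t\le2q^{t-1}$ and (for
$t\ge2$) $M^t\le2q^{t-2}$. Summing over $t$, we obtain
\begin{equation}\label{eq:dual}
U^N+\tfrac13\sigma^N\le\sum_{t=1}^N\Big(y^tv^t+\Delta q^t\,m^t+\tfrac12\sigma^t\Big).
\end{equation}

\textbf{Step 3: the final price.}
Let $s\doteq\ln q^N=(Z^N)^+/(20d)$. Since $y^Nm^N\ge0$, we have $U^N\ge20d\psi(s)-2d\nu^Ny^N$. By
the inequality $2ab\le a^2/3+3b^2$, by \eqref{eq:stable} and by Lemma~\ref{lem:psi}(a),
\[
2d\nu^Ny^N\le\tfrac13\sigma^N+\frac{3d\,(y^N)^2}{q^{N-1}}
\le\tfrac13\sigma^N+6\exp(3/20)\,d\psi(s)\le\tfrac13\sigma^N+7d\psi(s).
\]
Hence the left-hand side of \eqref{eq:dual} is at least $13d\psi(s)$.

\textbf{Step 4: comparison with the optimum.}
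Restore the bank indices. Sum \eqref{eq:primal} over $t$ and \eqref{eq:dual} over the banks, and add
the results. The terms $\ip{y^t}{v^t}$, $\ip{\Delta q^t}{m^t}$ and $\frac12\sigma_i^t$ cancel, and
Step 3 gives
\begin{equation}\label{eq:sum}
\Phi^N+13\sum_id_i\psi(s_i)\le\sum_{t=1}^N\ip{y^t}{v^0}-\theta\sum_{t=1}^NF(P(x^t)).
\end{equation}
Let $P(x^*)$ solve \eqref{eq:opt}, and let $m_i^*=\frac12\sum_{e\sim i}\bar p_e(x_e^*)^2$. We have
$h_e^N(x_e^N)\ge h_e^N(x_e^*)$, $v(P(x^*))\le0$ and $y^t\ge0$. So \eqref{eq:parts} yields
\[
\Phi^N\ge\sum_{t=1}^N\ip{y^t}{v^0}-N\theta F^*-\ip{q^N}{m^*}.
\]
Moreover, $m_i^*\le d_i/2$ and $\sum_im_i^*=\sum_e\bar p_e(x_e^*)^2\le F^*$, since
$f_e(x)\ge x\ge x^2$. By Lemma~\ref{lem:psi}(b),
\[
\ip{q^N}{m^*}\le\sum_id_i\psi(s_i)+2F^* .
\]
Insert these bounds into \eqref{eq:sum}, multiply by $\gamma\doteq1/(N\theta)=(\delta+\tau)/2$ and
use the convexity of $F$. This gives
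\begin{equation}\label{eq:moment}
F(\tilde P)+12\gamma\sum_id_i\psi(s_i)\le(1+\delta+\tau)F^* .
\end{equation}

\textbf{Step 5: the overdrafts.}
Let $w_i\doteq(v_i(\tilde P)-\tau d_i)^+$. We claim that
\begin{equation}\label{eq:charge}
\frac W\tau\,w_i\le12\gamma\,d_i\psi(s_i).
\end{equation}
This is clear if $w_i=0$. Otherwise $\xi\doteq v_i(\tilde P)/(\tau d_i)>1$. Since $v$ is affine,
\[
Z_i^N=S_i^N-g_i^N=Nv_i(\tilde P)-m_i^N-g_i^N\ge(N\tau\xi-5/2)\,d_i .
\]
By \eqref{eq:param}, $s_i\ge\xi(N\tau-5/2)/20\ge\xi(\Lambda+2)$. The function $\psi$ is increasing
on $[0,\infty)$, and $\gamma\ge(\ve+\delta)/10$. Lemma~\ref{lem:psi}(c) thus gives
\[
12\gamma\psi(s_i)\ge6\gamma\xi\exp(\Lambda+2)
\ge6\cdot\frac{\ve+\delta}{10}\cdot\frac{7W}{\ve+\delta}\,\xi
\ge W\xi\ge\frac{Ww_i}{\tau d_i},
\]
which proves \eqref{eq:charge}.

Finally, $F(\bar P)=0$ and $v_i(\bar P)=2\bar p_i-d_i-c_i\le2\bar p_i-d_i$. For
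$\hat P=(1-\tau)\tilde P+\tau\bar P$ it follows that $F(\hat P)\le(1-\tau)F(\tilde P)$ and
\[
v_i(\hat P)\le(1-\tau)(w_i+\tau d_i)+\tau(2\bar p_i-d_i)\le(1-\tau)w_i+2\tau\bar p_i .
\]
By \eqref{eq:moment} and \eqref{eq:charge}, the left-hand side in the lemma is at most
$(1-\tau)(1+\delta+\tau)F^*\le(1+\delta)F^*$. \qed

\proofof{Lemma~\ref{lem:repair}}
By Proposition~\ref{prop:prorata}(a), $P'$ is a $\tau$-clearing matrix of
$(\hat P,c+3\tau\bar p)$. Hence $v(P')\le3\tau\bar p+\tau\hat P\one\le4\tau\bar p$.

Let $r^\circ$ be a fixed point of the map $\Gamma$ of that network. Set
$P^\circ=\diag(r^\circ)\hat P$ and $J=\{i:r_i^\circ<1\}$. A bank in $J$ pays out all its funds in
that network, so $v_i(P^\circ)=3\tau\bar p_i$. In passing from $\hat P$ to $P^\circ$, payments that
enter $J$ from outside are unchanged, and payments that leave $J$ do not increase. By
\eqref{eq:cut},
\[
3\tau\sum_{i\in J}\bar p_i=\sum_{i\in J}v_i(P^\circ)\le\sum_{i\in J}v_i(\hat P),
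\qquad\text{so}\qquad
\sum_{i\in J}\bar p_i\le\frac1\tau\sum_i\big(v_i(\hat P)-2\tau\bar p_i\big)^+ .
\]
Only banks in $J$ reduce their payments, each by at most $\bar p_i$ in total. Since
$P'\ge P^\circ$, we conclude that $F(P')\le F(P^\circ)\le F(\hat P)+W\sum_{i\in J}\bar p_i$. \qed

\proofof{Theorem~\ref{thm:upper}}
Lemmas~\ref{lem:negotiation} and~\ref{lem:repair} give $F(P')\le(1+\delta)F^*$ and
$v(P')\le4\tau\bar p$. By Proposition~\ref{prop:prorata}(a) and Lemma~\ref{lem:completion}, the
output $P$ satisfies condition (ii), and $v(P)\le5\tau\bar p=\ve\bar p$. It is therefore an
$\ve$-clearing matrix. Since $P\ge P'$, we have $F(P)\le F(P')$.

Every step uses only a bank's own data and the numbers announced by its counterparties. In
particular, both ends of an arc know its entry of $\hat P$ after Stage 1 and its entry of $P'$ after
Stage 2. The number of rounds is
\[
N+2\big(\lceil1/\tau\rceil-2\big)+1\le\frac{20\Lambda+45}{\tau}=\frac{100\Lambda+225}{\ve}.
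\]
This proves the theorem. \qed

\proofof{Theorem~\ref{thm:lower}}
Consider an $R$-round protocol with the required guarantee. Let
\[
\ell=\lfloor1/(60\ve)\rfloor\ge1/(120\ve),\qquad\rho=\lceil R/(4\ell)\rceil .
\]

\textbf{Step 1: the network.}
Take a complete binary tree whose leaves have depth $2\rho+4$. It has $L<2^{2\rho+5}$ edges. The
network has three kinds of parts.
\begin{itemize}
\item Each vertex of the tree is a bank, called a \emph{hub}.
\item Each hub $u$ that is not a leaf starts its own \emph{chain} $u\to u_1\to\dots\to u_\ell$ of
$\ell$ liabilities of size $2$.
\item Each edge $\{u,u'\}$ of the tree is replaced by a \emph{link}. It consists of a \emph{source}
bank and two \emph{pipes}, one to $u$ and one to $u'$. The pipe to $u$ consists of new banks
$\alpha_1,\beta_1,\dots,\alpha_\ell,\beta_\ell$ with the unit liabilities
\[
\text{source}\to\alpha_1,\qquad
\alpha_k\to\beta_k,\quad\beta_k\to\alpha_k,\quad\beta_k\to\alpha_{k+1}\quad(k=1,\dots,\ell),
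\]
where $\alpha_{\ell+1}$ stands for $u$. The hubs are not part of the link.
\end{itemize}
Each source has outside assets $1$, and all other banks have none. Let $f_e(x)=Wx$ on the chains and
$f_e(x)=x$ elsewhere.

\textbf{Step 2: the optimum.}
Let every $\alpha_k$ with $k\le\ell$ pay $\beta_k$ in full. In each link, let the source pay one
unit into the pipe that leads to the parent hub, and let each $\beta_k$ of this pipe pay one unit to
$\alpha_{k+1}$. In the other pipe, let each $\beta_k$ pay one unit back to $\alpha_k$. Every hub
that is not a leaf then receives $2$, so all chains can be paid in full. These payments lie in
$\calD(c)$. They leave one unit unpaid at each source and at each $\beta_k$, so
\begin{equation}\label{eq:B}
F^*\le B\doteq L(2\ell+1)\le96\,\ell\,4^{\rho}.
\end{equation}

\textbf{Step 3: bounds for every $\ve$-clearing matrix.}
A source or a bank $\beta_k$ owes $2$ and has funds of at most $1$, so it pays at most $1+2\ve$. The
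loss on the debts of these banks is therefore at least $(1-2\ve)B$.

Consider the link of an edge $\{u,u'\}$, and let $D_u$ and $D_{u'}$ be the amounts that it pays to
the two hubs. The link receives nothing from other banks, and its debts total $2+6\ell\le8\ell$.
Summing condition (i) over the link and using \eqref{eq:cut}, we get
\begin{equation}\label{eq:delivery}
D_u+D_{u'}\le1+8\ve\ell .
\end{equation}
Finally, if a hub receives $\phi$ in total, then by condition (i) each payment on its chain is at
most $\phi+2\ve\ell$.

\textbf{Step 4: symmetry.}
Assign the identifiers by a uniformly random permutation. The guarantee holds for each assignment,
so it also holds on average.

Let $u$ be one of the $2^{\rho+2}$ hubs of depth $\rho+2$, and let $u'$ be any of its three
neighbors in the tree. The hubs at tree distance at most $\rho$ from $\{u,u'\}$ have depths between
$1$ and $2\rho+3$. Each of them thus has three links and a chain. Let $\mathcal{N}$ be the
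subnetwork formed by these hubs, their chains and the links between them. Links are symmetric in
their two ends. Hence $\mathcal{N}$ has an automorphism that exchanges $u$ and $u'$ and preserves
liabilities, outside assets and the functions $f_e$.

The payments $D_u$ and $D_{u'}$ are chosen by the last banks $\beta$ and $\beta'$ of the two pipes
of the link, and the automorphism exchanges these banks. The only banks of $\mathcal{N}$ with
counterparties outside $\mathcal{N}$ are the hubs at tree distance exactly $\rho$ from $\{u,u'\}$.
Neighboring hubs are at distance $4\ell+2$ in the network, so these boundary hubs are at distance at
least $1+\rho(4\ell+2)>R$ from $\beta$ and from $\beta'$.

It follows that the data within distance $R$ of $\beta$, identifiers included, have the same
distribution as the data within distance $R$ of $\beta'$. Therefore $\Ex D_u=\Ex D_{u'}$, and
\eqref{eq:delivery} gives $\Ex D_u\le\frac12+4\ve\ell$. This holds for all three links of $u$. By
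Step 3, the expected unpaid amount on each arc of the chain of $u$ is at least
\begin{equation}\label{eq:quarter}
2-3\big(\tfrac12+4\ve\ell\big)-2\ve\ell=\tfrac12-14\ve\ell\ge\tfrac14 .
\end{equation}

\textbf{Step 5: conclusion.}
Add the loss on the links to the loss on the chains of the hubs of depth $\rho+2$. With
\eqref{eq:B} we obtain
\[
(1+\delta)B\ge\Ex F(P)\ge(1-2\ve)B+W\ell\,2^{\rho}
\ge\Big(1-2\ve+\frac{W}{96\cdot2^{\rho}}\Big)B .
\]
Hence $2^\rho\ge W/(192(\ve+\delta))$, and so $\rho-1\ge\log_2\frac W{\ve+\delta}-9$. If the
right-hand side is negative, there is nothing to prove. Otherwise the claim follows from
$R\ge4\ell(\rho-1)$ and $4\ell\ge1/(30\ve)$. \qed

\proofof{Proposition~\ref{prop:quadratic}}
Let $R$ be the number of rounds, and take the network of the previous proof. Replace each link by
$M$ parallel copies, with liabilities and outside assets divided by $M$. The payments of Step 2 now
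leave $1/M$ unpaid on each of $MB$ arcs, so $\min_{\calD(c)}F_2\le B/M$.

Distances between hubs are unchanged. Inequality \eqref{eq:delivery}, with its right-hand side
divided by $M$, and the symmetry argument apply to each copy. Hence \eqref{eq:quarter} still holds,
and Jensen's inequality gives $\Ex F_2(P)\ge1/16$. Since $B$ does not depend on $M$, it suffices to
take $M>16CB$. \qed

\proofof{Corollary~\ref{cor:reserve}}
The vector $c-\ve\bar p$ is nonnegative, so Theorem~\ref{thm:upper} applies. The overdraft with
respect to this vector is $v(P)+\ve\bar p$. Condition (i) therefore gives $v(P)\le0$, and condition
(ii) gives $v_i(P)\ge-\ve\bar p_i$ whenever $p_i<\bar p_i$. This proves (a).

The first claim of (b) is part of Theorem~\ref{thm:upper}. For the second, note that
$c-\ve\bar p\ge(1-\ve/\kappa)c$. Hence $(1-\ve/\kappa)P^*\in\calD(c-\ve\bar p)$, and so
$F_1(P)\le F_1((1-\ve/\kappa)P^*)$, which is the claimed inequality.

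Statement (c) follows from (a) and from Lemma~\ref{lem:completion} with $\tau=0$, since further
payments cannot increase the loss. \qed

\proofof{Corollary~\ref{cor:sample}}
Let $P$ be the matrix of Corollary~\ref{cor:reserve} for $F=F_1$ and $\ve=\kappa\xi/2$. By parts (a)
and (b) of that corollary,
\[
F_1^*\le F_1(P)\le F_1^*+\tfrac\xi2\,\one\tran\bar p .
\]
For a sampled bank $i$, the variable $1-p_i/\bar p_i$ lies in $[0,1]$ and has mean
$F_1(P)/\one\tran\bar p$. By Theorem~\ref{thm:upper}, it is determined by the data within the stated
distance of $i$. By Hoeffding's inequality, the average of $k$ such variables is within $\xi/2$ of
its mean with probability at least $1-2\exp(-k\xi^2/2)$. \qed

\end{document}
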